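\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\Sig}{Sig}
\DeclareMathOperator{\conf}{conf}
\DeclareMathOperator{\class}{class}
\DeclareMathOperator{\cond}{cond}
\newcommand{\Sigapp}{\widehat{\Sig}}

\begin{document}

\title{A Short Soundness Proof for Confidence-Based Two-Safety
Verification of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We give a short proof of the soundness theorem of Athavale et al.\ for
the verification of confidence-based 2-safety properties of deep neural
networks. The original proof determines the worst-case error of a softmax
abstraction by maximizing a rational function. We observe that the
hypothesis of the theorem already places the analysis on the concave half
of the sigmoid, where a single chain of inequalities suffices. The
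argument also strengthens the theorem: for $n$ classes, the main term of
the confidence loss drops from $(n-2)/(\sqrt{n-1}+1)^2$ to $1/2-1/n$,
which is optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Deep neural networks (DNNs) take part in decisions about credit, health
and traffic, and such uses call for guarantees that cover every input.
\emph{Global robustness} asks that a small perturbation leave the
predicted class unchanged, and \emph{global fairness} asks the same of a
change in a sensitive attribute. Both compare two executions of the
network, so they are 2-safety properties.

\paragraph{Confidence-based verification}
A classifier cannot be robust at a decision boundary. Athavale et
al.~\cite{athavale24} therefore compare two executions only when the first
has confidence above a threshold $\kappa$. To make this checkable by a
solver, they replace the softmax layer of a network $f$ with a piecewise
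linear one, obtaining a network $\hat f$. Their main
theorem~\cite[Theorem~3]{athavale24} says that, where $\hat f$ has
confidence above $1/2$, 2-safety of $\hat f$ for $\kappa-b_{n,\delta}$
implies 2-safety of $f$ for $\kappa$. Here
\[
  b_{n,\delta}=\frac{n-2}{(\sqrt{n-1}+1)^2}+2\delta ,
\]
$n$ is the number of classes, and $\delta$ is the error made in
linearizing the sigmoid. The proof first encloses softmax between two
sigmoids by means of log-sum-exp bounds. It then writes their difference
as a rational function, differentiates it, solves for the critical point
and evaluates the maximum. A second auxiliary theorem compares the classes
of $f$ and $\hat f$, and a case analysis combines the two results.

\paragraph{Margins and later abstractions}
Kabaha and Drachsler-Cohen~\cite{kabaha24} avoid softmax by measuring
confidence as the margin between the two highest scores. Teuber et
al.~\cite{teuber24}, whose work is the closest to ours
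after~\cite{athavale24}, relax a softmax threshold to linear constraints
on the logits. They use this for equivalence checking and show that it is
more precise than the abstraction of~\cite{athavale24}. More recently,
Athavale et al.~\cite{athavale26} verify confidence-based robustness with
differential zonotopes. These works change the property or the
abstraction. We keep both, and we know of no earlier proof of the theorem
above other than the original one.

\paragraph{Our contributions}
We derive the theorem from one observation: an output of $\hat f$ can
exceed $1/2$ only if its logit leads all others by more than
$L=\log(n-1)$. This identifies the class at once. It also puts us on the
concave half of the sigmoid $\Sig$, where the shift by $L$ in the
definition of $\hat f$ costs at most
\[
  \Sig(L)-\Sig(0)=\frac12-\frac1n .
\]
The proof needs no log-sum-exp bounds, no formula for the error and no
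search for its maximum. It does not even use that $\hat f$ is a lower
bound for $f$. The constant it yields is smaller than the original one for
every $n\geq3$, and we show that it cannot be lowered.

\section{Background}
\label{sec:background}

\subsection{Classifiers and 2-Safety}

A classifier with $n\geq2$ classes maps an input $\vec x$ to real
\emph{logits} $z_1(\vec x),\dots,z_n(\vec x)$ and returns their softmax,
\[
  f(\vec x)_i=\frac{e^{z_i(\vec x)}}{\sum_{j=1}^n e^{z_j(\vec x)}} .
\]
We assume nothing about the input domain or the layers that compute the
logits. For $\vec v\in\mathbb R^n$, let $\conf(\vec v)=\max_i v_i$, and
let $\class(\vec v)$ be the set of indices attaining this maximum. Thus
$\class(f(\vec x))$ consists of the indices of the largest logits.

Fix a relation $\cond(\vec x,\vec x')$ on inputs. Robustness and fairness
correspond to particular choices of $\cond$, and we absorb the tolerance
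$\vec\epsilon$ of~\cite{athavale24} into it.

\begin{definition}[Confidence-based 2-safety~\cite{athavale24}]
A network $g$ is \emph{2-safe for} $\kappa\in\mathbb R$ if, for all
inputs $\vec x,\vec x'$,
\[
  \cond(\vec x,\vec x')\wedge\conf(g(\vec x))>\kappa
  \implies \class(g(\vec x))=\class(g(\vec x')) .
\]
\end{definition}

\subsection{Softmax Approximation}

The sigmoid $\Sig(t)=1/(1+e^{-t})$ is strictly increasing, with
$\Sig(0)=1/2$. It is concave on $[0,\infty)$, since its slope
$\Sig\cdot(1-\Sig)$ decreases there. Put
\[
  L=\log(n-1)\geq0,\qquad
  m_i(\vec x)=z_i(\vec x)-\max_{j\neq i}z_j(\vec x).
\]
We call $m_i$ the \emph{margin} of class $i$, and note that
$\Sig(L)=1-1/n$.

Let $\Sigapp:\mathbb R\to\mathbb R$ be any function with
$|\Sigapp-\Sig|\leq\delta$; in~\cite{athavale24} it is piecewise linear.
The approximated network is
\begin{equation}\label{eq:fhat}
  \hat f(\vec x)_i=\Sigapp(m_i(\vec x)-L)-\delta ,
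\end{equation}
so that, by definition,
\begin{equation}\label{eq:def}
  \Sig(m_i(\vec x)-L)-2\delta\;\leq\;\hat f(\vec x)_i\;\leq\;
  \Sig(m_i(\vec x)-L).
\end{equation}
Equations (14) and (17) of~\cite{athavale24} print the shift as $+L$. This
is a misprint: (14) would then assert $1/3\geq2/3$ for three equal logits,
and the appendix of that paper computes with $-L$.
Section~\ref{sec:discussion} treats the printed sign as well.

\section{Soundness of Confidence-Based Global Verification}
\label{sec:main}

\subsection{Soundness}

The theorem of~\cite{athavale24} carries the side condition that $\hat f$
has confidence above $1/2$. The condition is displayed for $\vec x$, and
the original proof uses it for both $\vec x$ and $\vec x'$. That theorem
is case~(a) below with $b=b_{n,\delta}$. Case~(b) shows that the condition
on $\vec x$ alone is enough when $\Sigapp$ is monotone. With neither (a)
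nor (b), the statement is false (Section~\ref{sec:discussion}).

\begin{theorem}[Soundness]\label{thm:sound}
Let $b\geq\frac12-\frac1n+2\delta$, for instance $b=b_{n,\delta}$, and let
$\hat f$ be 2-safe for $\kappa-b$. Suppose that $\cond(\vec x,\vec x')$,
$\conf(f(\vec x))>\kappa$ and $\conf(\hat f(\vec x))>\frac12$. If
\textup{(a)}~$\conf(\hat f(\vec x'))>\frac12$, or
\textup{(b)}~$\Sigapp$ is nondecreasing, then
$\class(f(\vec x))=\class(f(\vec x'))$.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

When the solver is run with a threshold of at least $1/2$, the side
condition on $\vec x$ holds automatically.

\begin{corollary}\label{cor:uncond}
Let $\Sigapp$ be nondecreasing, $b\geq\frac12-\frac1n+2\delta$ and
$\kappa-b\geq\frac12$. If $\hat f$ is 2-safe for $\kappa-b$, then $f$ is
2-safe for $\kappa$.
\end{corollary}

\begin{proof}
See Appendix~\ref{sec:appendix}.
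\end{proof}

\subsection{Precision}

For three classes, Theorem~\ref{thm:sound} lowers the main term of the
loss from about $0.172$ to $1/6$, and for ten classes from $1/2$ to $2/5$.
No further reduction is possible for this abstraction.

\begin{theorem}[Optimality]\label{thm:tight}
Let $n\geq3$ and $0\leq c<\frac12-\frac1n$. For all sufficiently small
$\delta>0$ and every $\Sigapp$ of precision $\delta$, the implication in
Theorem~\ref{thm:sound} fails for $b=c+2\delta$.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

The following remarks relate our statement to that of~\cite{athavale24}.
The proof of Theorem~\ref{thm:sound} does not depend on them.

\subsubsection{The uniform error bound}
The auxiliary bound $f(\vec x)_i-\hat f(\vec x)_i\leq b_{n,\delta}$
of~\cite[Theorem~1]{athavale24} holds without the side condition. It too
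can be proved without differentiating. With $m=m_i(\vec x)$, combine
\eqref{eq:def} and $f(\vec x)_i\leq\Sig(m)$ with
\[
  \Sig(m)-\Sig(m-L)=\frac{n-2}{n+e^{m}+(n-1)e^{-m}}
  \leq\frac{n-2}{n+2\sqrt{n-1}} ,
\]
where the last step is the inequality of arithmetic and geometric means.
The right-hand side equals $\tanh(L/4)$, and the estimate is the two-point
case of a known comparison between total variation and Hilbert's
projective metric; see~\cite{cohen23}. For $n\geq3$, equality requires
$m=L/2$, where $\hat f(\vec x)_i<1/2$. Hence the worst case computed
in~\cite{athavale24} is one that the soundness theorem excludes.

\subsubsection{The second input}
The encoding in~\cite{athavale24} assembles $\Sigapp$ from lines by
minima, maxima and sums, so (b) holds whenever the slopes are nonnegative.
Precision $\delta$ alone, however, does not suffice. Consider the
\emph{two-point domain} $\vec x=(1,0)$, $\vec x'=(0,1)$, which encodes one
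binary sensitive attribute, with $\cond$ relating the two points. A linear
layer can assign them any logits.

Take $n=2$, so that $L=0$, and $\delta=0.01$. Let $h$ be continuous and
piecewise linear with $|h-\Sig|\leq\delta/2$, and pick $t>0$ with
$h(t)-h(-t)<\delta/2$. Obtain $\Sigapp$ by adding to $h$ a tent function
supported on $[-2t,0]$ with peak $\delta/2$ at $-t$. Then
$\Sigapp(-t)>\Sigapp(t)$. Choose logits $(\log9,0)$ at $\vec x$ and
$(0,t)$ at $\vec x'$. The network $\hat f$ selects class~$1$ at both
inputs, so it is 2-safe for every threshold, and
$\conf(\hat f(\vec x))\geq0.88$. Yet $f$ selects class~$1$ at $\vec x$,
with confidence $0.9$, and class~$2$ at $\vec x'$.

\subsubsection{Ties and the printed sign}
No ties occur in case~(a), so there it is immaterial that $\class$ is a
set. More generally, write the argument of $\Sigapp$ in~\eqref{eq:fhat} as
$m_i+\sigma$ with $\sigma=\pm L$, and suppose that
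$\Sigapp(u)<\Sigapp(v)$ whenever $u<\sigma\leq v$. The largest logits
share one nonnegative margin and all other margins are negative, so $f$
and $\hat f$ have the same maximizing indices at every input. For
$\sigma=-L$, Theorem~\ref{thm:sound} then holds under any fixed
tie-breaking rule. For the printed sign $\sigma=+L$, we have
$f(\vec x)_i\leq\Sig(m_i(\vec x)+L)\leq\hat f(\vec x)_i+2\delta$, so
soundness then holds for every $b\geq2\delta$.

\section{Conclusion}

The condition that the approximated confidence exceed $1/2$ was used
in~\cite{athavale24} to make the two networks agree on the class. We have
shown that it also controls the error in the confidence. This removes the
longest step of the soundness proof and gives the optimal main term
$1/2-1/n$, with no change to the encoding. Since that term tends to $1/2$,
a small uniform loss for many classes requires a different abstraction.

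\appendix
\section{Appendix}
\label{sec:appendix}

\noindent\textbf{Theorem~\ref{thm:sound} (Soundness).}
{\itshape Let $b\geq\frac12-\frac1n+2\delta$, for instance
$b=b_{n,\delta}$, and let $\hat f$ be 2-safe for $\kappa-b$. Suppose that
$\cond(\vec x,\vec x')$, $\conf(f(\vec x))>\kappa$ and
$\conf(\hat f(\vec x))>\frac12$. If
\textup{(a)}~$\conf(\hat f(\vec x'))>\frac12$, or
\textup{(b)}~$\Sigapp$ is nondecreasing, then
$\class(f(\vec x))=\class(f(\vec x'))$.}

\begin{proof}
The value $b_{n,\delta}$ is admissible because $(\sqrt{n-1}+1)^2\leq2n$.

Choose $i$ with $\hat f(\vec x)_i>\frac12$ and put $m=m_i(\vec x)$.
By~\eqref{eq:def}, $m>L\geq0$, so $z_i(\vec x)$ exceeds every other logit.
Only one index can do so, and hence
\begin{equation}\label{eq:class}
  \class(\hat f(\vec x))=\class(f(\vec x))=\{i\}.
\end{equation}
Keeping only the two largest terms of the softmax denominator gives
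$f(\vec x)_i\leq\Sig(m)$. By concavity on $[0,\infty)$, the sigmoid gains
no more on $[m-L,m]$ than on $[0,L]$, where it gains $\frac12-\frac1n$.
With~\eqref{eq:def}, we obtain
\begin{equation}\label{eq:chain}
  \kappa<f(\vec x)_i\leq\Sig(m)\leq\Sig(m-L)+\tfrac12-\tfrac1n
  \leq\hat f(\vec x)_i+b .
\end{equation}
As $\hat f$ is 2-safe for $\kappa-b$, it follows that
$\class(\hat f(\vec x'))=\{i\}$.

Under (a), the argument for~\eqref{eq:class} also applies to $\vec x'$.
Under (b), a largest logit at $\vec x'$ with index $j\neq i$ would give
$m_j(\vec x')\geq0\geq m_i(\vec x')$ and so
$\hat f(\vec x')_j\geq\hat f(\vec x')_i$, which is impossible. Either way,
$\class(f(\vec x'))=\{i\}$. \qed
\end{proof}

\noindent\textbf{Corollary~\ref{cor:uncond}.}
{\itshape Let $\Sigapp$ be nondecreasing, $b\geq\frac12-\frac1n+2\delta$
and $\kappa-b\geq\frac12$. If $\hat f$ is 2-safe for $\kappa-b$, then $f$
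is 2-safe for $\kappa$.}

\begin{proof}
Let $f(\vec x)_i>\kappa$ and $m=m_i(\vec x)$. Then
$\Sig(m)>\kappa\geq1-\frac1n=\Sig(L)$, so $m>L$.
Thus~\eqref{eq:chain} holds and gives
$\hat f(\vec x)_i>\kappa-b\geq\frac12$. Now apply
Theorem~\ref{thm:sound}(b). \qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:tight} (Optimality).}
{\itshape Let $n\geq3$ and $0\leq c<\frac12-\frac1n$. For all sufficiently
small $\delta>0$ and every $\Sigapp$ of precision $\delta$, the
implication in Theorem~\ref{thm:sound} fails for $b=c+2\delta$.}

\begin{proof}
On the two-point domain of Section~\ref{sec:discussion}, give $\vec x$ the
logits $(L+s,0,-M,\dots,-M)$ with $s,M>0$. Give $\vec x'$ the same logits
with the first two exchanged. As $s\to0$ and $M\to\infty$, the difference
$f(\vec x)_1-\Sig(s)$ tends to $\frac12-\frac1n$. Fix $s$ and $M$ so that
it exceeds $c$. For all small $\delta$,
\[
  \kappa:=\Sig(s)+c+2\delta<f(\vec x)_1
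  \qquad\text{and}\qquad
  \Sig(s)-2\delta>\tfrac12 .
\]
By~\eqref{eq:def}, the confidence of $\hat f$ at both inputs is greater
than $\frac12$ and at most $\Sig(s)=\kappa-b$. So $\hat f$ is vacuously
2-safe for $\kappa-b$, and all hypotheses on $\vec x$ and $\vec x'$ hold,
including~(a). But $\class(f(\vec x))=\{1\}$ and
$\class(f(\vec x'))=\{2\}$. \qed
\end{proof}

\end{document}
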